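# A Gradient-or-Oscillation Dichotomy for Associative, Selective Learning Rules with Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged learning equation of a neuron with $n\ge 9$ positive weights is analyzed for an arbitrary analytic local plasticity rule and an arbitrary symmetric analytic divisive normalization. The rule is assumed to be associative (pre- and postsynaptic signals interact) and selective (the input decides whether equal weights are stable). It is shown that if no input distribution produces a periodic orbit, then learning is a gradient flow in a metric independent of the input, and the associative term is a Hebbian product, linear in the presynaptic signal. If the rule is not a gradient rule and its associative term is nonlinear in the response, suitable inputs produce stable limit cycles ($n\ge32$) and horseshoes ($n\ge48$). If that term is not polynomial in the response, any flow on a closed manifold can be approximated on an attractor once $n$ is large enough. This happens for the plain Hebb rule with a sigmoid response and a conserved sum of weights.

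**Key words:** Neuron models – Synaptic plasticity – Gradient systems – Realization of vector fields

## 1. Introduction

Oja (1982) showed that a linear neuron with normalized Hebbian synapses finds the principal component of its input. He presented this rule as one member of a general class, for which he derived the small-gain approximation. The present paper asks which members of that class settle down for every input, and what the others can do.

The neuron has inputs $x=[\xi_1,\dots,\xi_n]^T$, positive weights $m=[\mu_1,\dots,\mu_n]^T$, and response $\eta=m^Tx$. One step of learning is

$$\tilde\mu_i=\mu_i+\gamma\varphi(\mu_i,\xi_i,\eta),\qquad m\leftarrow \tilde m/\omega(\tilde m). \tag{1}$$

An output nonlinearity can be absorbed in $\varphi$. We call the pair $(\varphi,\omega)$ a *rule* and assume the following throughout.

- The $\xi_i$ lie in an open interval $I$, and $J$ is the line or half-line of all possible responses.
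- The increment $\varphi$ is real analytic on $(0,\infty)\times I\times J$.
- The constraint function $\omega$ is positive, real analytic, symmetric and homogeneous of degree one on $(0,\infty)^n$.

An *input distribution* is a probability measure $P$ with compact support in $I^n$. It is *finite* if it consists of finitely many patterns. For small gain $\gamma$, averaging (1) gives

$$\frac{dm}{dt}=\Phi_P(m)-m\,\nabla\omega(m)^T\Phi_P(m),\qquad \Phi_P(m)_i=E\{\varphi(\mu_i,\xi_i,\eta)\}, \tag{2}$$

on the surface $\Sigma=\{\omega=1\}$. All our statements concern (2).

Earlier analyses deal with particular families. Miller and MacKay (1994) treated linear rules with constraints. The rule $\varphi=\xi g(\eta)$ with the Euclidean norm performs projection pursuit (Hyvärinen and Oja, 1998; Brito and Gerstner, 2016). Ocker and Buice (2021) described the equilibria of polynomial rules as tensor eigenvectors and determined attractors for orthogonally decomposable input moments. Closest in aim is the work of Wiskott and Sejnowski (1998), who derived matching growth and normalization rules from an objective function.

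In the opposite direction, Surace et al. (2020) and Shoji et al. (2024) explain how a flow that is already known to improve some function can be written as a gradient flow, with a metric fitted to that flow. Oscillatory or chaotic learning has been found in specific networks (Cox and Adams, 2009; Ninou et al., 2025).

In the following, no objective function and no parametric form are assumed. Under two qualitative conditions on the rule, the absence of oscillations is shown to imply an objective function, a single metric for all inputs, and the Hebbian product form. The construction of complicated dynamics belongs to the tradition of realizing vector fields on invariant manifolds (Smale, 1976; Poláčik, 1995). Nilpotent singularities were used to find chaos in coupled systems by Nijholt et al. (2023).

## 2. A Dichotomy for Learning Rules with Constraints

A rule is *associative* if, for each $\mu>0$, the function $\partial_\xi\partial_\eta\varphi(\mu,\cdot,\cdot)$ is not identically zero. Thus the increment is never just a presynaptic term plus a postsynaptic term.

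Let $\bar m=[\bar\mu,\dots,\bar\mu]^T$ be the point of $\Sigma$ with equal weights. Suppose $P$ is exchangeable, that is, invariant under permutations of the synapses. By symmetry, $\bar m$ is an equilibrium of (2), and the Jacobian there is a scalar $\lambda(P)$ times the identity. The rule is *selective* if $\lambda(P)$ takes both signs. This says that some symmetric environments make the weights differentiate while others keep them equal.

A rule is a *gradient rule* if there is one smooth Riemannian metric on $\Sigma$ in which (2) is a gradient flow for every $P$.

**Theorem 1.** *Let $n\ge9$ and let the rule be associative. The following are equivalent:*

*(a) It is a gradient rule.*

*(b) For every finite input distribution, the Jacobian of (2) on $\Sigma$ has only real eigenvalues at every equilibrium.*

*If the rule is selective, they are also equivalent to each of the following:*

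*(c) No finite input distribution gives a nonconstant periodic solution.*

*(d) For every input distribution, every solution that remains in a compact subset of $\Sigma$ converges.*

*When (a) holds,*

$$\varphi(\mu,\xi,\eta)=a(\mu)\,\xi\,G'(\eta)+\alpha(\mu,\xi)+\beta(\mu,\eta),\qquad a>0, \tag{3}$$

*and, in an analytic metric, (2) is gradient ascent on $E\{U(m,x)\}$ with*

$$U(m,x)=c(m)\,G(\eta)+\sum_i U_i(m,\xi_i),\qquad c>0. \tag{4}$$

By (4), dependence between the inputs enters the objective only through the projection index $E\{G(\eta)\}$.

For the remaining rules we need a measure of nonlinearity. Say that the rule has *order at least $D$* if

$$\partial_\xi\partial_\eta^D\varphi(\bar\mu,\cdot,\cdot)\not\equiv0, \tag{5}$$

and *infinite order* if this holds for all $D$. Associative rules have order at least one.

A rule *realizes* a vector field $X$ on $\mathbb R^r$ if the following holds for every closed ball $B$, integer $s\ge1$ and $\delta>0$. There are a finite input distribution and a $C^{s+1}$ embedding of $B$ in $\Sigma$ whose image is locally invariant and normally attracting for (2). After a constant positive rescaling of time, the field induced on $B$ is within $\delta$ of $X$ in the $C^s$ norm.

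**Theorem 2.** *Let the rule be associative, selective, of order at least $D\ge2$, and not a gradient rule. If $n\ge D^2(D+2)r$, it realizes every equation*

$$z^{(r)}=h(z,z',\dots,z^{(r-1)}) \tag{6}$$

*with $h$ a polynomial of degree at most $D$. In particular, some finite input distribution gives a hyperbolic stable limit cycle if $n\ge32$, and some gives a suspended horseshoe if $n\ge48$.*

**Theorem 3.** *Let $X$ be a smooth vector field on a closed manifold $\mathcal M$, and let $\delta>0$. There is $n_0=n_0(X,\delta)$ with the following property. For every associative, selective, non-gradient rule of infinite order with $n\ge n_0$ synapses, some finite input distribution gives (2) an attracting invariant manifold diffeomorphic to $\mathcal M$. After a constant positive rescaling of time, the field on it is within $\delta$ of $X$ in the $C^1$ norm.*

In two common families the gradient rules can be listed. Write $\|m\|_q=(\sum\mu_i^q)^{1/q}$ for $q\neq0$.

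**Corollary.** *Let $n\ge9$.*

*(i) Let $\varphi=\mu^b\xi g(\eta)$, with $g$ nonconstant and $b\ne2$. The rule is a gradient rule if and only if $g$ is a constant times a power of $\eta$ (of $|\eta|$ if $J$ is a half-line), or $\omega$ is a multiple of $\|m\|_{2-b}$.*

*(ii) Let $\omega=\|m\|_2$, and let $\varphi$ be associative and independent of $\mu$. The rule is a gradient rule if and only if $\varphi=\xi G'(\eta)+\alpha(\xi)$, or $\varphi=\xi G'(\eta)+CG(\eta)$ with $C$ constant.*

As an example take $\varphi=\xi g(\eta)$. Let $\bar\xi$ be the mean of the $\xi_i$, and let $V=\sum(\xi_i-\bar\xi)^2/(n-1)$. The trace of the Jacobian at $\bar m$ gives

$$\lambda(P)=E\{g'(\eta)V-\bar\xi g(\eta)/\bar\mu\}.$$

Let $I=(0,\infty)$ and $g>0$. A pattern with equal components gives $\lambda<0$. The permutations of a pattern concentrated almost entirely on one synapse give approximately $\lambda=(\bar\xi/\bar\mu)(\eta g'-g)$. So the rule is selective if $\eta g'>g$ somewhere, as for the sigmoid $g(\eta)=1/(1+e^{4-\eta})$. With the Euclidean norm this sigmoid rule is a gradient rule. With the linear sum $\omega=\sum\mu_i$, Theorems 2 and 3 apply.

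## 3. Local Analysis

Let $H=\{v\in\mathbb R^n:\sum v_i=0\}$, and let $\Pi$ be the orthogonal projection on $H$. We identify $H$ with its dual. The map $y=\Pi\log m$ is an analytic diffeomorphism from $\Sigma$ to $H$, with inverse $m=e^y/\omega(e^y)$. It sends $\bar m$ to $0$ and turns (2) into

$$\dot y=F_P(y)=\int F(y,x)\,P(dx),\qquad F(y,x)=\Pi\,[\varphi(\mu_i,\xi_i,\eta)/\mu_i]_{i=1}^n. \tag{7}$$

The total mass of $P$ only sets the time scale, so we leave it free.

Fix an open cube $Q=I_0^n$ with compact closure in $I^n$. For $\rho\in C_c^\infty(Q)$ of arbitrary sign, define $F_\rho$ by (7) with the measure $\rho\,dx$. These fields form a linear space $\mathcal V$. Call $P$ *ample* if it dominates a positive multiple of Lebesgue measure on $Q$. Then $P+\rho$ is ample whenever $\sup|\rho|$ is small.

In this section the rule is associative and of order at least $D\ge1$. We fix $k\ge2$ with

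$$n\ge(k+1)(D+2). \tag{8}$$

For $n\ge9$ the choice $k=2$, $D=1$ is always allowed.

Divide the synapses into blocks $B_0,\dots,B_k$, each of size at least $D+2$. For $0\le j\le k$, let $E_j$ consist of the vectors in $H$ that are constant on each of $B_1,\dots,B_j$ and constant on the union of the other blocks. Then $\dim E_j=j$. Put $E=E_k$. Choose an orthonormal basis $e^0_1,\dots,e^0_{n-1}$ of $H$ whose first $j$ members span $E_j$ for each $j\le k$.

A *pair* is a vector with one entry $1$, one entry $-1$, and zeros elsewhere. Let $\mathcal P_s$ be the span of the polynomials

$$q(v)=\prod_{t=0}^s\ell_t^Tv, \tag{9}$$

where $\ell_0,\dots,\ell_s$ are pairs with disjoint supports. Let $\mathcal S$ be the space of Hessians of members of $\mathcal P_1$. It is spanned by the matrices $\ell_0\ell_1^T+\ell_1\ell_0^T$, which have zero diagonal and zero row sums.

**Lemma 1.** *Let $0\le s\le D$. For every homogeneous polynomial $u$ of degree $s+1$ on $H$, there is $q\in\mathcal P_s$ with $\nabla q=\nabla u$ at all points of $E$.*

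*Proof.* Call a set with one index from each block a transversal. The pairs supported in any one transversal span the dual of $E$. Using $s+1$ disjoint transversals, we find a member of $\mathcal P_s$ equal to $u$ on $E$. After subtracting it, we may assume that $u$ vanishes on $E$.

Then $u=\sum(v_i-v_j)u_{ij}$, where $i,j$ lie in a common block and $u_{ij}$ is homogeneous of degree $s$. Replace each $u_{ij}$ by a polynomial that agrees with it on $E$ and is built from $s$ disjoint transversals avoiding $i,j$. The result is in $\mathcal P_s$ and has the same gradient on $E$. ∎

Fix $y$. For a pair $\ell_t$, let $\partial_t$ be the derivative with respect to $x$ in the direction $[\ell_{t,i}/\mu_i(y)]_i$. Let $K_s(y,x)$ be the diagonal matrix with entries

$$\kappa_{s,i}(y,x)=\mu_i^{-2}\,\partial_\xi\partial_\eta^s\varphi(\mu_i,\xi_i,\eta).$$

We have $\partial_t\eta(y+v,x)=\ell_t^Tv+O(|v|^2)$, and each $\xi_i$ is moved by at most one of the $\partial_t$. The chain rule therefore gives, with $q$ as in (9),

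$$\partial_0\cdots\partial_sF(y+v,x)=\Pi K_s(y,x)\nabla q(v)+O(|v|^{s+1}). \tag{10}$$

For $\chi\in C_c^\infty(Q)$, put $\rho=(-1)^{s+1}\partial_0\cdots\partial_s\chi$. Integration by parts yields

$$F_\rho(y+v)=\Pi\Big(\int\chi K_s(y,x)\,dx\Big)\nabla q(v)+O(|v|^{s+1}). \tag{11}$$

For $s\le D$ we can choose $\chi$ so that the leading term at $y=0$ is exactly $\nabla q$. Indeed, consider the patterns in $Q$ with a common value $\xi$ on the supports of the pairs. Since $2s+2<n$, the point $(\xi,\eta)$ ranges over an open set. By (5) and analyticity, one such pattern has $\kappa_{s,i}\ne0$ on these supports. Take $\chi$ concentrated near it, symmetric in the coordinates of the supports, and suitably normalized.

**Lemma 2.** *For $y$ near $0$ there is a symmetric positive definite operator $M(y)$ on $H$, continuous in $y$ and equal to the identity at $0$, with the following property. For every $S\in\mathcal S$, some field in $\mathcal V$ vanishes at $y$ and has Jacobian $M(y)S$ there.*

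*Proof.* Suppose first that $\partial_\xi\partial_\eta\varphi(\bar\mu,\xi,\eta)$ does not depend on $\xi$. Then the functions $\kappa_{1,i}(0,\cdot)$ coincide. Choose one $\chi$ against which they have integral one, and use (11) with $M(y)=\Pi(\int\chi K_1(y,x)\,dx)\Pi$.

Otherwise, consider the four indices in two disjoint pairs. The four corresponding $\xi_i$ and $\eta$ are independent variables. Hence the four functions $\kappa_{1,i}(y,\cdot)$ are linearly independent on $Q$ at $y=0$, and also for $y$ near $0$. Choose $\chi$, depending on $y$ and the pairs, so that all four integrals are one. Then (11) gives the claim with $M(y)$ the identity. ∎

A *frame* is a point $y$ together with a basis $e_1,\dots,e_{n-1}$ of $H$. The *reference frame* is $(0,e^0)$. Given a frame and a field $F$, let $F^l(v)$ be the $l$-th coordinate of $F(y+\sum v_je_j)$ in that basis. The *data* $\Lambda F$ consist of:

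- for $l\le k$, the Taylor polynomial of degree $D$ of $F^l(v_1,\dots,v_{l-1},0,\dots,0)$, and the number $\partial F^l/\partial v_l(0)$;
- for $l>k$, the Taylor polynomial of degree $D$ of $F^l(v_1,\dots,v_k,0,\dots,0)$.

The numbers

$$\theta_l(F)=\partial F^l/\partial v_{l+1}(0),\qquad 1\le l<k,$$

are not part of the data.

**Lemma 3.** *For every frame near the reference frame there is a linear map $p\mapsto\rho(p)$ from the space of all possible data to $C_c^\infty(Q)$ such that*

$$\Lambda F_{\rho(p)}=p,\qquad \sup|\rho(p)|\le C|p|,$$

*with $C$ independent of the frame. If $p$ has no terms of degree zero or one, then $F_{\rho(p)}$ and its Jacobian vanish at $y$. Moreover, the matrices $M(y)S$ with $S\in\mathcal S$ give all data of degree one.*

*Proof.* Work first in the reference frame, and consider a monomial $v^\alpha$ recorded in component $l$. The data of $\nabla(v^\alpha v_l)$ consist of a nonzero multiple of that monomial alone. Indeed, any other nonzero component has an index $j<l$ with $j\le k$ and contains the factor $v_l$, so it is not recorded.

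The data depend only on the field along $E$. By Lemma 1, the gradients of $\mathcal P_s$ therefore give all data of degree $s$. For $s=1$, the last assertion follows by continuity.

For each $s\le D$ choose products (9) whose gradients give a basis of the data of degree $s$. Take the corresponding fields (11), with $\chi$ chosen at $y=0$ as above. In any nearby frame, the matrix of their data is block triangular with respect to degree. It is continuous in the frame and invertible at the reference frame. Its inverse defines $\rho(p)$. ∎

The two sides of the dichotomy are separated by the following notion. A triple $(y,e,f)\in H^3$ is *free* if the vectors

$$\big(F(y,x),\ D_yF(y,x)e,\ D_yF(y,x)f\big),\qquad x\in I^n,$$

span $H^3$. A linear relation that holds on $Q$ holds on $I^n$ by analyticity. So at a free triple these three quantities can be prescribed arbitrarily for a field in $\mathcal V$.

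Freeness depends on $e,f$ only through the plane they span. If one triple is free, some determinant that is analytic on $H^3$ is not identically zero, so the free triples are open and dense.

A gradient rule has no free triple. At a zero of $F_\rho$, the Jacobian is self-adjoint in the common metric, and this is a nontrivial linear relation.

## 4. Rules without Free Triples

**Proposition.** *Let $n\ge9$ and let the rule be associative. If no triple is free, then (3) holds. Put*

$$\sigma_x=\sum_i\frac{\varphi(\mu_i,\xi_i,\eta)}{a(\mu_i)}\,(d\mu_i-\mu_i\nu),\qquad
\nu=\frac{\sum_j\mu_j\,d\mu_j/a(\mu_j)}{\sum_j\mu_j^2/a(\mu_j)}. \tag{12}$$

*There is an analytic function $\Theta$ on $\Sigma$ such that $\tau=d\Theta$ satisfies*

$$d\sigma_x=\sigma_x\wedge\tau\qquad\text{for all }x. \tag{13}$$

*The rule is a gradient rule with an analytic metric and an analytic potential of the form (4).*

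*Proof. Step 1: the form of the increment.* Use $k=2$, $D=1$, and take $(y,e,f)$ near $(0,e_1^0,e_2^0)$. As $S$ runs over $\mathcal S$, the vector $(Se,Sf)$ lies in the hyperplane of $H^2$ with normal $(f,-e)$. It fills this hyperplane at the reference point by Lemma 1. It does so nearby because rank is lower semicontinuous.

Since the triple is not free, there is a nonzero $(b_0,b_1,b_2)\in H^3$ with

$$b_0^TF(y,x)+b_1^TD_yF(y,x)e+b_2^TD_yF(y,x)f=0\qquad\text{for all }x. \tag{14}$$

The values $F(y,x)$ span $H$ by Lemma 3, so $(b_1,b_2)\neq0$. Testing (14) on the fields of Lemma 2 shows that, after rescaling,

$$b_1=M(y)^{-1}f,\qquad b_2=-M(y)^{-1}e.$$

Thus the plane vectors $u_i=(b_{1,i},b_{2,i})$ are close to $(e^0_{2,i},-e^0_{1,i})$. The latter vectors are not all parallel, and they have squared length $1/|B|-1/n>0$ for $i$ in the block $B$. Hence the $u_i$ are nonzero and not all parallel.

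Now differentiate (14) as in (10), with $s=1$. We find that $(\Pi K_1b_1,\Pi K_1b_2)$ is a multiple of $(f,-e)$. In coordinates, the numbers $\kappa_i=\kappa_{1,i}(y,x)$ satisfy

$$\kappa_iu_i=t\,(f_i,-e_i)+u,\qquad i=1,\dots,n, \tag{15}$$

for some $t\in\mathbb R$ and $u\in\mathbb R^2$.

The solutions $(\kappa,t,u)$ of (15) form a linear space. If $t=0$, then $u$ is parallel to every $u_i$, so $u=0$ and $\kappa=0$. The space therefore has dimension at most one. By associativity, none of the functions $\kappa_{1,i}(y,\cdot)$ is identically zero. It follows that

$$\varphi_{\xi\eta}(\mu_1,\xi_1,\eta)=C(y)\,\varphi_{\xi\eta}(\mu_2,\xi_2,\eta)\qquad\text{for all }x,$$

with $C(y)\ne0$.

The variables $\xi_1,\xi_2,\eta$ are independent, so neither side depends on its second argument. As $y$ varies, $(\mu_1,\mu_2)$ covers a neighbourhood of $(\bar\mu,\bar\mu)$. Hence $\varphi_{\xi\eta}=a(\mu)G''(\eta)$ for $\mu$ near $\bar\mu$, with $a(\bar\mu)=1$. This identity extends to all $\mu$ by analyticity. Associativity shows that $a$ never vanishes and that $g=G'$ is nonconstant. Integration gives (3).

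*Step 2: a family of one-forms.* For all $y\in H$ put $M_*(y)=\Pi\,\mathrm{diag}(a(\mu_i)/\mu_i^2)\,\Pi$, a positive definite operator on $H$. With $w_i=\mu_i^2/a(\mu_i)$, its inverse is

$$(M_*^{-1}v)_i=w_i\Big(v_i-\sum_j w_jv_j\Big/\sum_j w_j\Big).$$

Thus (12) is the one-form $\sigma_x=M_*^{-1}F(\cdot,x)$. By (3) it has the structure

$$\sigma_x=g(\eta)\,d\eta+\Omega(y,\eta)+\sum_i\Omega_i(y,\xi_i), \tag{16}$$

where $\Omega$ and the $\Omega_i$ are analytic one-forms depending on the indicated parameters. Let $\mathcal W$ be the span of the $\sigma_x$ and their first derivatives in $x$.

By (15), $(b_1,b_2)$ is a nonzero multiple of $(M_*^{-1}f,-M_*^{-1}e)$. So (14) implies that $d\sigma(e,f)=0$ at $y$ whenever $\sigma\in\mathcal W$ vanishes at $y$. This holds for an open set of $(e,f)$. For $y$ near $0$, therefore,

$$\sigma\in\mathcal W,\quad\sigma(y)=0\quad\Longrightarrow\quad d\sigma(y)=0. \tag{17}$$

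Next take any $y_0\in H$ and any $\ell\in H$ with a zero coordinate $\ell_j$. Put $\dot x=[\ell_i/\mu_i(y_0)]_i$ and $L(y)=m(y)^T\dot x$. Then $L(y_0)=0$ and $dL(y_0)=\ell$.

Choose patterns $x,x'$ that differ only in coordinate $j$ and satisfy $g(\eta)\ne g(\eta')$ at $y_0$. Differentiate (16) along $\dot x$ at both patterns and subtract. The terms $\Omega_i$ cancel, and we obtain a member of $\mathcal W$ of the form

$$\sigma=(g(\eta)-g(\eta'))\,dL+L\sigma' \tag{18}$$

with $\sigma'$ analytic. At $y_0$ its value is a nonzero multiple of $\ell$, and $\ell\wedge d\sigma=0$. In particular, the values of $\mathcal W$ span $H$ at every point.

*Step 3: a common integrating factor.* For $y$ near $0$, (17) gives a linear map $T$ with $d\sigma(y)=T\sigma(y)$ for all $\sigma\in\mathcal W$. By (18), the quadratic map $\ell\mapsto\ell\wedge T\ell$ vanishes on the $n$ distinct hyperplanes $\{\ell_j=0\}$ of $H$. It therefore vanishes identically. Hence

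$$\sigma\wedge d\sigma=0\qquad\text{for all }\sigma\in\mathcal W, \tag{19}$$

first near $0$, and then on all of $H$ by analyticity.

Polarizing (19) gives $\sigma\wedge d\sigma'+\sigma'\wedge d\sigma=0$. Since the values span $H$ and $\dim H\ge3$, this implies (17) at every $y$. So $T$ exists everywhere, is analytic in $y$, and satisfies $\ell\wedge T\ell'+\ell'\wedge T\ell=0$. Put $\ell'=e_j^0$, apply the contraction $\iota_j$ with $e^0_j$, and sum over $j$. The result is

$$(n-2)\,T\ell=\ell\wedge\sum_j\iota_jTe^0_j.$$

Thus $d\sigma=\sigma\wedge\tau$ for a single analytic one-form $\tau$.

Taking the exterior derivative gives $\sigma\wedge d\tau=0$ for all $\sigma$, so $d\tau=0$. Since $H$ is a vector space, $\tau=d\Theta$. This proves (13). Each $e^\Theta\sigma_x$ is now closed, hence equal to $dU(\cdot,x)$. So $F(\cdot,x)$ is the gradient of $U(\cdot,x)$ in the metric $e^\Theta M_*^{-1}$.

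*Step 4: the potential.* By (16), the closed form $e^\Theta\sigma_x-d(e^\Theta G(\eta))$ can be written as $\tilde\Omega(y,\eta)+\sum\tilde\Omega_i(y,\xi_i)$. Its exterior derivative is $d\eta\wedge\tilde\Omega_\eta$, plus a term depending on $x$ only through $\eta$, plus terms depending on a single $\xi_i$.

Differentiate this vanishing expression in $x$, first along the direction belonging to a pair $\ell$, and then along a coordinate outside the pair. We get $\ell\wedge\tilde\Omega_{\eta\eta}=0$ for every pair. So $\tilde\Omega$ is affine in $\eta=\sum\mu_i\xi_i$, and it can be absorbed in the $\tilde\Omega_i$. Integration along rays from $y=0$ gives (4), with $c=e^\Theta$. ∎

*Proof of the Corollary.* A gradient rule has no free triple and so satisfies (3) and (13). Conversely, a rule of the form (3) is a gradient rule if the forms (12) have a common positive integrating factor.

(i) Here $\sigma_x=g(\eta)(d\eta-\eta\nu)$ and $\nu=d\log N$, where $N=\|m\|_{2-b}$. Differentiating (13) along the directions of all pairs gives $(\eta g)'\nu=-g\tau$. If $\nu\equiv0$, then $N$ is constant on $\Sigma$, so $\omega$ is a multiple of $N$. Otherwise $(\eta g)'$ is a constant multiple of $g$, so $g$ is a power. Conversely, $\sigma_x=dG(\eta)$ in the first case. In the second, with $g$ of degree $d$, the form $N^{-d-1}\sigma_x=g(\eta/N)\,d(\eta/N)$ is exact.

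(ii) We may take $a=1$ and $\alpha,\beta$ independent of $\mu$. Then $\nu=0$. With $R=\sum\mu_i$, Eq. (13) reads

$$d\eta\wedge(\beta'(\eta)\,dR-g(\eta)\tau)=\Big(\sum_i\alpha(\xi_i)\,d\mu_i+\beta(\eta)\,dR\Big)\wedge\tau.$$

If $\tau\equiv0$, then $\beta$ is constant, which gives the first family.

Otherwise work at a point where $\tau\ne0$. Differentiate twice along the direction of a pair $\{i,j\}$, at a pattern with all entries equal to $\xi$. This shows that $\alpha''(\xi)(d\mu_i/\mu_i^2+d\mu_j/\mu_j^2)$ is parallel to $\tau$ for all $i\ne j$. Hence $\alpha''=0$, and $\alpha$ can be absorbed in $g$ and $\beta$. One derivative along each pair now gives $\beta'\,dR=g\tau$. Thus $\beta'=Cg$ with $C\ne0$, which gives the second family.

The two families have the integrating factors $1$ and $e^{CR}$, respectively. ∎

## 5. Rules with Free Triples

We return to general $k$ and $D$ satisfying (5) and (8).

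**Lemma 4.** *Suppose a free triple exists. Let $P_1$ be ample, and let $p_1$ be the data of $F_{P_1}$ in the reference frame. There are frames arbitrarily near the reference frame, and measures $P=P_1+\rho$ with $\sup|\rho|$ arbitrarily small, such that in the new frame*

$$\Lambda F_P=p_1,\qquad\theta_l(F_P)\ne0\quad(1\le l<k).$$

*Proof.* Consider the frames $e_j=M(y)^{1/2}o_j$, where $(o_j)$ is orthonormal. For each $l$, the map from $(y,o)$ to $y$ and the plane of $e_l,e_{l+1}$ is continuous and open. Free triples are open and dense. So there are such frames, arbitrarily near the reference frame, in which all the triples $(y,e_l,e_{l+1})$ with $l<k$ are free. In such a frame every $M(y)S$ has a symmetric matrix.

Fix $l<k$. By freeness there is $F\in\mathcal V$ with $F(y)=0$ and

$$\partial F^l/\partial v_{l+1}(0)-\partial F^{l+1}/\partial v_l(0)=1. \tag{20}$$

Cancel its data of degree one with a field from Lemma 2. Then cancel its higher data with a field from Lemma 3 that has zero value and Jacobian at $y$. Neither correction changes (20). The resulting field has zero data and $\theta_l=1$. A generic combination of these $k-1$ fields is a field $F_{\rho_*}$ with zero data and all $\theta_l\ne0$.

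Now take $\rho=\rho(p_1-\Lambda F_{P_1})+t\rho_*$. The first term tends to zero as the frame approaches the reference frame. Once the frame is fixed, every sufficiently small $t\ne0$ will do. ∎

**Lemma 5.** *If the rule is selective, there is an ample $P_1$ with zero data in the reference frame, whose Jacobian at $0$ is symmetric and negative definite on the orthogonal complement of $E$ in $H$.*

*Proof.* The scalar $\lambda(P)$ is linear in $P$. By adding a suitable exchangeable measure to Lebesgue measure on $Q$, we obtain an ample exchangeable $P_0$ with $\lambda(P_0)=0$. Each $E_j$ is the fixed space of a group of permutations, so $F_{P_0}$ maps $E_j$ into itself. Hence $\Lambda F_{P_0}=0$.

By Lemma 1, some $S\in\mathcal S$ is the identity on $E$. Average it over the permutations within blocks. It then acts as a scalar $s_B$ on the vectors in $H$ supported in a block $B$. Its diagonal is zero, so

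$$(1/|B|-1/n)+s_B(1-1/|B|)=0,$$

and $s_B<0$. Thus $S-\mathrm{Id}$ vanishes on $E$ and is negative definite on the complement.

Take an exchangeable $P_-$ with $\lambda(P_-)=-1$. By Lemmas 2 and 3 there is $\rho$ such that $F_{P_-+\rho}$ has zero data and Jacobian $S-\mathrm{Id}$ at $0$. Put $P_1=P_0+t(P_-+\rho)$ with $t>0$ small. ∎

*Proof of Theorem 1.* If (a) holds, there is no free triple, and the Proposition gives (3) and (4). Jacobians of gradient fields at equilibria are self-adjoint, which gives (b). A precompact trajectory of an analytic gradient flow converges (Łojasiewicz, 1984), which gives (d). Clearly (d) implies (c).

Suppose (a) fails. By the Proposition there is a free triple. Take $k=2$ and $D=1$.

Apply Lemma 4 with $P_1$ equal to Lebesgue measure on $Q$. The resulting field vanishes at $y$, and its Jacobian preserves the plane of $e_1,e_2$. By Lemma 3 we can change the block on this plane to

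$$\begin{pmatrix}\lambda&\theta\\-\varepsilon\,\mathrm{sgn}\,\theta&\lambda\end{pmatrix}, \tag{21}$$

with all other data zero. Here $\varepsilon>0$ is small, $\lambda$ is any number near $\lambda(P_1)$, and $\theta$ stays near $\theta_1(F_P)\ne0$. The eigenvalues $\lambda\pm i\sqrt{\varepsilon|\theta|}$ are not real. By Carathéodory's theorem, a finitely supported measure gives the same value and Jacobian at $y$. So (b) fails.

If the rule is selective, use instead the measure $P_1$ of Lemma 5. We obtain (21) for $\lambda$ in an interval around zero, and all other eigenvalues have negative real part. The measure is an affine function of $\lambda$. Replace the measures at the two ends of the interval by finitely supported ones with the same value and Jacobian at $y$, and interpolate linearly.

In this analytic family, a simple pair of eigenvalues crosses the imaginary axis transversally, and no other eigenvalue lies on it. By the theorem of Hopf (1942), some member has a nonconstant periodic solution. So (c) fails. ∎

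For the other theorems we use the persistence of normally attracting manifolds (Fenichel, 1971, 1979). A compact invariant manifold whose normal contraction is sufficiently strong relative to its tangential rates persists under perturbations that are small in $C^{s+2}$, and the perturbed manifold is $C^{s+1}$-close to the original. The same holds, with local invariance, for a compact piece of a normally attracting manifold of equilibria and for the slow manifolds arising from it.

*Proof of Theorem 2.* Put

$$w=Dr,\qquad k=Dw-1.$$

Then (8) is the assumption on $n$, and $r<k$.

*Step 1: raising the order.* For $\varepsilon_1>0$ consider the equation of order $k$

$$(1+\varepsilon_1\,d/dt)^{k-r}z^{(r)}=h(z,\dots,z^{(r-1)}). \tag{22}$$

In the variables $z,\dots,z^{(r-1)}$ and $\varepsilon_1^jz^{(r+j)}$, $0\le j<k-r$, this is a slow–fast system. Its fast eigenvalues all equal $-1$, and its reduced equation is (6).

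Fix $\varepsilon_1$ small. Then (22) has a normally attracting slow manifold over a neighbourhood of the given ball, with a field as close to (6) as we wish. This manifold persists under perturbation, so it suffices to realize (22). Write it as

$$Y_l'=Y_{l+1}\quad(l<k),\qquad Y_k'=\tilde h(Y). \tag{23}$$

The function $\tilde h$ is a polynomial of degree at most $D$ in $Y_1,\dots,Y_r$, plus a linear form in $Y_{r+1},\dots,Y_k$.

*Step 2: choosing the input.* The Proposition and Lemmas 4 and 5 give a frame and an ample $P$ with $\Lambda F_P=0$ and all $\theta_l=\theta_l(F_P)\ne0$. Let $A$ be the block of the Jacobian at $y$ belonging to the coordinates $v_\perp=(v_{k+1},\dots,v_{n-1})$. We can arrange that all eigenvalues of $A$ have negative real part. The frame and $P$ are now fixed.

Put $c_1=1$ and $c_{l+1}=c_l/\theta_l$. Introduce scaled variables by

$$v_l=c_l\varepsilon^{w+l-1}Y_l\quad(l\le k),\qquad v_\perp=\varepsilon^{w+k+1/2}Z. \tag{24}$$

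Let $p_\varepsilon$ be the data whose $k$-th component is $c_k\varepsilon^{w+k}\tilde h(Y)$, expressed in $v$, and whose other components are zero. These are admissible data, because $v_k$ occurs only in a linear term.

Under (24), a monomial of degree at most $D$ in $v_1,\dots,v_r$ carries a power of $\varepsilon$ with exponent at most

$$D(w+r-1)=w+k+1-D\le w+k-1.$$

The same bound holds for each $v_l$ with $l\le k$. Hence $p_\varepsilon=O(\varepsilon)$, and $P_\varepsilon=P+\rho(p_\varepsilon)$ is a positive measure for small $\varepsilon$.

*Step 3: the limit.* Let $F=F_{P_\varepsilon}$. Its derivatives of each order are bounded near $y$, uniformly in $\varepsilon$. For $l<k$, Taylor's formula and the vanishing of the data give

$$F^l=\theta_l(F)v_{l+1}+O\Big(\sum_{j\ge l+2}|v_j|+|v|\sum_{j\ge l}|v_j|+|v|^{D+1}\Big).$$

Similarly,

$$F^k=c_k\varepsilon^{w+k}\tilde h(Y)+O\big(|v_\perp|+|v||v_k|+|v|^{D+1}\big),$$

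$$F^\perp=(A+O(\varepsilon))v_\perp+O\big(|v||v_\perp|+|v|^{D+1}\big).$$

We have $w\ge2$ and $(D+1)w=w+k+1$. On bounded sets of $(Y,Z)$, the remainder in $F^l$ is therefore $o(\varepsilon^{w+l})$ for each $l\le k$. The remainder in $F^\perp$ is $o(\varepsilon^{w+k+1/2})$. Since $\theta_l(F)\to\theta_l$, the learning equation becomes

$$\dot Y=\varepsilon\,(X_k(Y)+o(1)),\qquad\dot Z=AZ+o(1), \tag{25}$$

where $X_k$ is the field (23).

Each remainder is a sum of monomials of the indicated types, multiplied by smooth functions with uniformly bounded derivatives. So the terms $o(1)$ tend to zero with all derivatives on compact sets. This remains true if each $P_\varepsilon$ is replaced by a sufficiently close finitely supported approximation.

At $\varepsilon=0$, the set $Z=0$ is a normally attracting manifold of equilibria of (25). For small $\varepsilon$ it continues to a locally invariant attracting graph over any given ball. The field on the graph, divided by $\varepsilon$, tends to $X_k$ in any prescribed $C^s$ norm. This proves the realization.

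*Step 4: cycles and horseshoes.* Take $D=2$. For suitable $b_1,b_2$, the Bogdanov–Takens equation

$$z''=b_1+b_2z+z^2-zz'$$

has a hyperbolic stable limit cycle (Kuznetsov, 2004, Sec. 8.4). The family

$$z'''=b_1+b_2z'+b_3z''+z^2$$

is a generic unfolding of the nilpotent singularity of codimension three. It therefore contains Shil'nikov homoclinic orbits, and hence suspended horseshoes (Ibáñez and Rodríguez, 2005). Both kinds of hyperbolic set persist under $C^1$-small perturbations. The values $r=2$ and $r=3$ give the bounds $32$ and $48$. ∎

*Proof of Theorem 3.* Let $r=2\dim\mathcal M+1$. For a generic vector field $X$ and function $u$ on $\mathcal M$, the map $(u,Xu,\dots,X^{r-1}u)$ is an embedding in $\mathbb R^r$ (Takens, 1981, Theorem 3). Perturb $X$ slightly so that this holds, and identify $\mathcal M$ with its image. Let $h_0$ be a smooth extension of $X^ru$. Then $\mathcal M$ is invariant for (6) with $h=h_0$, and the field on it is $X$.

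We make $\mathcal M$ attracting by the weighted Gramian feedback of control theory (see Komornik, 1997). Let $\Psi_t$ be the linearized flow on the normal bundle $\mathbb R^r/T\mathcal M$. Let $b$ be the class of the last unit vector in this bundle. For $p\in\mathcal M$ with orbit $p(t)$, put

$$W(p)=\int_0^\infty e^{-2\lambda t}\,b_tb_t^T\,dt,\qquad b_t=\Psi_t(p)^{-1}b(p(t)).$$

Derivatives of the flow grow at most exponentially, so $W$ is of class $C^5$ for large $\lambda$.

The form $W(p)$ is positive definite. A covector annihilating every $b_t$ gives a solution $\pi$ of the adjoint variational equation with $\pi_r\equiv0$. That equation reads $\dot\pi_j=-\pi_{j-1}-(\partial_jh_0)\pi_r$, with $\pi_0=0$. It forces $\pi=0$.

Differentiating the integral along orbits gives, in a local trivialization,

$$\dot W=A_0W+WA_0^T+2\lambda W-bb^T,$$

where $A_0$ generates $\Psi_t$. Using a tubular neighbourhood, choose a $C^4$ function $h_1$ that vanishes on $\mathcal M$ and has differential $-\tfrac12b^TW^{-1}$ there. For $h=h_0+h_1$, the normal variational equation is

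$$\dot\zeta=(A_0-\tfrac12bb^TW^{-1})\zeta.$$

The last two displays imply

$$\frac d{dt}\,\zeta^TW^{-1}\zeta=-2\lambda\,\zeta^TW^{-1}\zeta.$$

The field on $\mathcal M$ is unchanged. For large $\lambda$, the manifold therefore persists as an attractor under $C^3$-small perturbations, and it carries a field $C^1$-close to $X$.

Approximate $h_0+h_1$ in $C^3$, on a ball containing $\mathcal M$ in its interior, by a polynomial of degree at most $D$, where $D\ge2$. Apply Theorem 2 with $s=3$. The number $n_0=D^2(D+2)r$ depends only on $X$ and $\delta$. ∎

## 6. Discussion

Plasticity rules are often derived from an objective function. Theorem 1 shows that, for associative selective rules of type (1), this approach loses nothing if convergence is required in every environment. It also bears on the choice of constraint, which Oja (1982) made for mathematical convenience. For $\varphi=\xi g(\eta)$ with $g$ a power, as in his linear model, every normalization gives a gradient rule. For other $g$, only the Euclidean norm does. The linear sum plays the same role when the increment is proportional to the weight.

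The rule $\varphi=\xi^2\eta$ shows that selectivity and nonlinearity cannot be dropped. By (3) it is not a gradient rule. Up to normalization, its averaged equation is linear, $\dot m=Am$.

- With $I=(0,\infty)$, the matrix $A$ has positive entries, and all solutions converge by Perron's theorem. So the implication from (c) to (a) needs selectivity.
- With $I=\mathbb R$, the rule is selective, since reversing the sign of $x$ reverses $\lambda(P)$, which is nonzero for a nonzero constant pattern. It therefore has periodic orbits. An orbit of period $T$ lies in an eigenspace of $e^{TA}$ of dimension at least three, so it is never isolated. Thus stable limit cycles need an assumption such as order at least two.

The attractors constructed here are small and lie near the state of equal weights. The inputs producing them are specially chosen, although the hyperbolic structures survive small changes of the input distribution. The proofs do not say how often such behaviour occurs with natural stimuli, and the bounds on $n$ have not been optimized. Subtractive constraints, sliding thresholds and lateral connections lie outside the class (1), and the corresponding classification for them is left open.
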